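# The Polynomial Price of Norm-Agnostic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-agnostic linear bandit algorithms work without a bound $S$ on the norm of the parameter, and existing guarantees charge this only to lower-order terms. Those terms are polynomial in the norm, whereas a learner that knows $S$ pays only logarithms of $S$ when mean rewards are bounded. We show that a gap is unavoidable and determine it, up to logarithmic factors, for changing arm sets.

With mean rewards in $[-1,1]$ and noise level $R$, the minimax regret for known $S$ is $\min\{T,\,Rd\sqrt{T\log S}+d\log S\}$. Without $S$, any algorithm with regret below $dN/22$ on parameters in the unit ball has regret $\Omega(T/N)$ at norm $(2/R)^N$, even with two arms in the plane. A new algorithm matches these lower bounds at all norms simultaneously. For fixed $d$, adaptation is free when $R\ge T^{-1/10}$ and costs a polynomial factor when $R$ is polynomially smaller. If the reward range is also unknown, the price is $\tilde\Theta((T/d)^{1/3})$ at every positive noise level.

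## 1 INTRODUCTION

In a linear bandit, the learner is shown an arm set $\mathcal X_t$ in the unit ball of $\mathbb R^d$, pulls $x_t\in\mathcal X_t$, and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where the noise is $R$-sub-Gaussian. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$

The standard algorithm, OFUL (Abbasi-Yadkori et al., 2011), needs a bound $S\ge\|\theta^*\|$. Gales, Sethuraman and Jun (2022) removed this requirement. Their algorithm NAOFUL has regret $\tilde O(Rd\sqrt T)$ plus terms polynomial in $\|\theta^*\|$. They asked for the optimal regret of norm-agnostic algorithms, and for a treatment of arms whose norms grow over time.

A large norm need not mean large rewards. It may only mean that a useful feature is measured on a small scale, as in the experiments of Gales et al. When mean rewards lie in $[-1,1]$, the regret of a correctly tuned OFUL is logarithmic in $S$. Can a norm-agnostic algorithm match a learner that knows $S$ in this setting?

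We show that it cannot, and we determine the best it can do. Our results are as follows (see Table 1).

- **Known norm (Section 4).** The minimax regret is that of about $\log S$ unrelated bandit problems played in succession.
- **Unknown norm (Section 5).** Low regret at small norms forces high regret beyond a critical norm. We give a one-parameter algorithm such that every algorithm is dominated by one of its tunings, at all norms at once and up to logarithmic factors.
- **Unknown norm and range (Section 6).** When neither is given, as in Gales et al., the best ratio to the informed minimax regret is $\tilde\Theta((T/d)^{1/3})$.

| Result | Needs $S$ | Regret |
|---|---|---|
| OFUL | yes | $Rd\sqrt T\,m+dm$ |
| NAOFUL($\alpha$) | no | $\alpha Rd\sqrt T+\alpha dS+S^{1+2/\alpha}$ |
| Theorem 1 (minimax) | yes | $Rd\sqrt{Tm}+dm$ |
| Theorems 3 and 4 (Pareto optimal) | no | $Rd\sqrt{Tm}+dm+dN+\frac TN\mathbb 1\{m>N\}$ |

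*Table 1: Regret for mean rewards in $[-1,1]$, where $m=1+\log S$ and $N\ge1$ is a free parameter. Bounds are capped at $T$, and logarithms of $dT/R$ are omitted.*

The separation can be extreme. Take $d=2$ and $R=T^{-1/2}$. Any algorithm with polylogarithmic regret for $\|\theta^*\|\le1$ has regret $T/\mathrm{polylog}(T)$ at some norm $\exp(\mathrm{polylog}(T))$. A learner told that norm still has polylogarithmic regret. This does not contradict Gales et al., whose bound is vacuous at such norms. It shows that their polynomial terms cannot be made polylogarithmic by any algorithm.

## 2 RELATED WORK

Orabona and Cesa-Bianchi (2011) and Gentile and Orabona (2014) dispensed with $S$ in related problems, at an exponential cost in the norm. Gales et al. (2022) reduced the cost to a polynomial for linear bandits. For a fixed arm set with bounded mean rewards, the norm plays no role (Dani et al., 2008).

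For known $S$ and constant noise, the reduction of Foster et al. (2020) to online regression already gives regret $\tilde O(d\sqrt{T\log S})$. Theorem 1 adds the dependence on $R$ and a matching lower bound. That lower bound adapts the multiscale construction that Li et al. (2019) used to obtain a $\sqrt{\log T}$ factor. Chen et al. (2026) study related obstacles to scale invariance in regression.

Polynomial costs of adaptation are known when the smoothness, dimension or policy class is unknown (Hadiji, 2019; Zhu and Nowak, 2021; Marinov and Zimmert, 2021). Our separation holds for a known, well-specified linear model with two dimensions and two arms. Its proof combines two existing ideas. One is the geometrically growing arm that Gales et al. used in experiments against unregularized OFUL. The other is the unexplored-block argument of Garivier and Moulines (2011) for switching bandits, which we realize with a parameter that never changes.

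Our algorithm borrows randomly started tests from nonstationary bandits (Auer et al., 2019; Wei and Luo, 2021). Its comparison of optimistic values with realized rewards also follows Wei and Luo. The main additions are regularizers built from arms that were offered but need not have been pulled, and testing rates that remove the term $T/N$ below the critical norm.

## 3 BACKGROUNDS

Let $d,T\ge2$ and $0<R\le1$ be known. An instance consists of $\theta^*$ and finite nonempty arm sets $\mathcal X_1,\dots,\mathcal X_T$ in the unit ball such that
$$|\langle x,\theta^*\rangle|\le1\qquad\text{for all }t\text{ and }x\in\mathcal X_t.\tag{1}$$
As in Gales et al., the arm sets are fixed before play and revealed one at a time. The noise variables are independent of one another and of the learner's randomness, and $\mathbb E e^{u\eta_t}\le e^{u^2R^2/2}$ for all $u$. Our lower bounds use $\mathcal N(0,R^2)$ noise.

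**The price of an unknown norm.** For $S\ge1$, let $U_A(S)$ be the supremum of $\mathbb E\,\mathrm{Reg}_T$ for algorithm $A$ over instances with $\|\theta^*\|\le S$. Define
$$U^*(S)=\inf_AU_A(S),\qquad \rho^*=\inf_A\sup_{S\ge1}\frac{U_A(S)}{U^*(S)}.$$

**Notations.** Put
$$\iota=\log(edT/R),\qquad m_S=1+\log S,\qquad M(m)=\min\{T,\ Rd\sqrt{Tm}+dm\}.$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$, but **not** of $\log S$. We write $c,C$ for positive absolute constants and $|V|$ for a determinant. Let $\mu_t=\langle x_t,\theta^*\rangle$ and $\mu_t^*=\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle$. Our algorithms break ties by fixed rules.

**Tools.** We use four known facts.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $z_t\in\mathbb R^d$ be predictable, let $H\succ0$ be deterministic, and let $V_t=H+\sum_{s\le t}z_sz_s^\top$. With probability at least $1-\delta$, for all $t$,
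$$\Big\|\sum_{s\le t}z_s\eta_s\Big\|_{V_t^{-1}}^2\le R^2\big(\log(|V_t|/|H|)+2\log(1/\delta)\big).$$
Moreover, $\sum_{s\le t}\min\{1,\|z_s\|^2_{V_{s-1}^{-1}}\}\le2\log(|V_t|/|H|)$ always holds (their Lemma 11).

**(F2)** (Kiefer and Wolfowitz, 1960.) Every finite nonempty $\mathcal X\subset\mathbb R^d$ carries a distribution whose second moment matrix $\Sigma$ satisfies $xx^\top\preceq d\Sigma$ for all $x\in\mathcal X$.

**(F3)** (Bhaskara et al., 2023, Theorem 3.6.) Every such $\mathcal X$ has a nonempty subset $Z$ of at most $3d$ points such that each $x\in\mathcal X$ equals $\sum_{z\in Z}c_zz$ with $\sum_z c_z^2\le1$.

**(F4)** (Lattimore and Szepesvári, 2020, Chapters 14 and 15.) Run one algorithm in two Gaussian environments $P,Q$ with the same arm sets and mean rewards $f_t,f'_t$. Then
$$\mathrm{KL}(P,Q)=\frac1{2R^2}\,\mathbb E_P\sum_t(f_t(x_t)-f'_t(x_t))^2,$$
and $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P,Q)/2}$ for every event $E$.

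## 4 THE KNOWN NORM

We first determine the benchmark.

**Theorem 1.** *For every $S\ge1$,*
$$c\,M(m_S)/\iota\le U^*(S)\le C\iota\,M(m_S).$$
*If $m_S\le T$, then also $U^*(S)\ge c\min\{T,Rd\sqrt{Tm_S}\}$.*

**Remark 1.** Allowing arms of norm up to $L$ amounts to replacing $S$ by $SL$. Thus exponentially large arms force linear regret when $d=2$ and $R=1$, even if $\|\theta^*\|\le1$ and (1) holds.

### 4.1 Proof of Theorem 1

The lower bounds are proved in Appendix A. For the upper bound, note that by (1) every offered arm constrains $\theta^*$. We use these constraints as a regularizer, and restart OFUL whenever they have changed substantially.

**Segments.** Let $\Sigma_t$ be given by (F2) for $\mathcal X_t$. For a *level* $k\ge1$, set
$$G_t=e^{-2k}I+\sum_{s\le t}\Sigma_s.$$
Partition the rounds into consecutive *$k$-segments*. The segment starting at round $s$ contains all $t\ge s$ with $|G_t|\le(eT)^d|G_s|$. This partition depends only on the arm sets and can be computed online.

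**Learners.** A *learner* of level $k$ belongs to one $k$-segment, say the one starting at $s$, and *records* some of its rounds. Whether a round is recorded is decided before its reward is seen. With sums taken over the records so far, define
$$H=\frac{R^2}{T+1}G_s,\qquad V=H+\sum_rx_rx_r^\top,\qquad\hat\theta=V^{-1}\sum_rx_ry_r.$$
The *width* of an arm is $w(x)=\beta\|x\|_{V^{-1}}$, where $\beta=4R\sqrt{d\iota}$. The learner's *index* is $\max_{x\in\mathcal X_t}(\langle x,\hat\theta\rangle+w(x))$, and its *proposal* is the maximizer. The width of a record is computed just before it is added. We write $\bar w=\min\{1,w\}$.

**Lemma 2.**

*(a) There are at most $4k$ segments of level $k$.*

*(b) A learner with $n$ records has $\sum_r\bar w_r\le4d\iota+8Rd\iota\sqrt n$.*

*(c) For $0<\epsilon\le1$, the records with $w_r>\epsilon/2$ satisfy*
$$\sum\bar w_r\le c_\epsilon:=4d\iota+128R^2d^2\iota^2/\epsilon.$$
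*There are at most $n_\epsilon:=\lfloor2c_\epsilon/\epsilon\rfloor$ such records.*

*(d) If $\|\theta^*\|\le e^k$, then with probability at least $1-e^{-7\iota}$ the learner is* accurate*: $|\langle x,\hat\theta-\theta^*\rangle|\le w(x)$ for all $x$ and at all times.*

*Proof.* (a) If there are $j$ segments, then $(eT)^{j-1}\le1+Te^{2k}\le eT\cdot e^{2k}$. Hence $j\le2+2k\le4k$.

(b) Let $t'$ be the last round of the segment. By (F2), $V\preceq(d+1)G_{t'}$, so
$$\log(|V|/|H|)\le d\log\big((d+1)eT(T+1)/R^2\big)\le2d\iota.\tag{2}$$
Put $a_r=\min\{1,w_r^2/\beta^2\}$. By (F1), $\sum_ra_r\le4d\iota$. Now use $\bar w_r\le a_r+\beta\sqrt{a_r}$ and the Cauchy–Schwarz inequality.

(c) If $a_r=1$, then $\bar w_r\le a_r$. Otherwise $w_r\le2w_r^2/\epsilon=2\beta^2a_r/\epsilon$. Summing gives the first claim. Each summand exceeds $\epsilon/2$, which gives the second.

(d) By (1), $\|\theta^*\|_{G_s}^2\le1+T$, so $\|\theta^*\|_H\le R$. Since $\hat\theta-\theta^*=V^{-1}(\sum_rx_r\eta_r-H\theta^*)$, (F1) and (2) give
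$$\|\hat\theta-\theta^*\|_V\le R\sqrt{2d\iota+14\iota}+R\le\beta.\qquad\square$$

Now take $k=m_S$. On each segment, follow one learner and record every round. With probability at least $1-1/T$, all learners are accurate, and then $\mu_t^*-\mu_t\le2\bar w_t$ in every round. By (a), (b) and Cauchy–Schwarz, the regret is at most $32\iota(dk+Rd\sqrt{Tk})$. Since regret never exceeds $2T$, the upper bound follows. $\square$

## 5 THE UNKNOWN NORM

Our main lower bound shows that every algorithm has a critical norm.

**Theorem 3.** *For every algorithm $A$ and every integer $1\le N\le T$,*
$$U_A(1)<\frac{dN}{22}\quad\Longrightarrow\quad U_A\big((2/R)^N\big)\ge\frac{T}{8N}.$$
*The instances used have at most $d$ arms per round.*

To match it, our algorithm follows a *leader* whose level is a guess of $m_S$. The leader announces an upper bound $v_t$ on the best mean reward. *Auditors* of higher levels wake at random times. An auditor plays only when it cannot confirm the announcement to within its tolerance, so it can stay awake for a whole segment at bounded cost.

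Let $J=1+\lceil\log_2T\rceil$, and define the sets of levels and tolerances
$$\mathcal L=\{2^j:0\le j<J\},\qquad\mathcal E=\{2^{-j}:0\le j<J\}.$$
Each segment of each level $k\in\mathcal L$ has one leader and one auditor for each $\epsilon\in\mathcal E$. All are learners as in Section 4.1, and auditors start asleep. In a given round, these names refer to the learners of the current segments. With $\gamma=Rd\sqrt T$, set
$$q_{k,\epsilon}=\begin{cases}\min\{1,\epsilon/\gamma\}&k\le2N,\\ \min\{1,\epsilon/\gamma,N/T\}&k>2N,\end{cases}\qquad\qquad\zeta=3R\sqrt{T\iota}.$$

**Algorithm 1: AUDIT($N$).** Start with level $m=1$ and epoch start $s=1$. In round $t$:

1. Let $v_t$ be the index of the level-$m$ leader, clipped to $[-1,1]$.
2. Independently draw $o_t$ uniformly from $\{0\}\cup(\mathcal L\times\mathcal E)$ and $\xi_t$ uniformly from $[0,1]$.
3. If $o_t=(k,\epsilon)$ with $k>m$, wake auditor $(k,\epsilon)$ if $\xi_t\le q_{k,\epsilon}$. If this auditor is awake and its index exceeds $v_t+\epsilon$, it is the *player*. In every other case the leader is the player.
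4. Pull the player's proposal, and let $w_t$ be its width. An auditor records every round it plays. The leader records the round only if $o_t=0$.
5. If $m<\max\mathcal L$ and either test below fires, end the epoch by setting $m\leftarrow2m$ and $s\leftarrow t+1$.
   - **Test A:** the player is an auditor and $w_t\le\epsilon/2$.
   - **Test B:** $\sum_{r=s}^t(v_r-y_r-2\bar w_r)>\zeta$.

**Theorem 4.** *For every $N\ge1$, simultaneously for all $S\ge1$,*
$$U_{\mathrm{AUDIT}(N)}(S)\le C\iota^6\Big(M(m_S)+dN+\frac TN\mathbb 1\{m_S>N\}\Big).$$

Theorems 1, 3 and 4 together describe all achievable guarantees. The following corollary is proved in Appendix B.

**Corollary 5.**

*(i) For every algorithm $A$ there is an $N$ such that $U_{\mathrm{AUDIT}(N)}(S)=\tilde O(U_A(S))$ uniformly over $S\ge1$.*

*(ii) With $h=T/d$ and $\sigma=1+R\sqrt T$,*
$$\rho^*=\tilde\Theta\Big(\max\Big\{1,\ \min\Big\{\frac{h^{2/5}}{\sigma},\ \Big(\frac h{\sigma^2}\Big)^{1/3}\Big\}\Big\}\Big).$$

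For fixed $d$ and $R=T^{-r}$, there are four regimes.

| $r$ | $[0,\frac1{10}]$ | $[\frac1{10},\frac3{10}]$ | $[\frac3{10},\frac12]$ | $[\frac12,\infty)$ |
|---|---|---|---|---|
| Price $\rho^*$ | $1$ | $T^{r-1/10}$ | $T^{2r/3}$ | $T^{1/3}$ |

### 5.1 Proof of Theorem 3

Let $p=d-1$, $\kappa=R/2$ and $n=\lfloor T/N\rfloor$. Consider $N$ phases of $n$ rounds. Phase $l$ offers
$$\{e_d\}\cup\{\kappa^{N-l}e_i:1\le i\le p\},$$
and any remaining rounds offer only $e_d$. Call the multiple of $e_i$ "arm $i$".

The *null instance* has $\theta^*=e_d/2$. Let $P_0$ be its law, and let $n_{il}$ be the expected number of pulls of arm $i\le p$ in phase $l$. Each such pull costs $1/2$, so the hypothesis gives
$$\sum_{i,l}n_{il}<dN/11\le2pN/11.$$
The $pN$ numbers $\sum_{l\le j}4^{l-j}n_{il}$ therefore sum to less than $\frac43\cdot\frac{2pN}{11}<pN/4$. Fix $(i,j)$ with
$$\sum_{l\le j}4^{l-j}n_{il}\le1/4.\tag{3}$$

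The *alternative instance* has $\theta^*=e_d/2+\kappa^{j-N}e_i$. It offers the same arm sets through phase $j$ and only $e_d$ afterwards. Arm $i$ has mean $\kappa^{j-l}\le1$ in phase $l\le j$, so (1) holds. Also $\|\theta^*\|\le\frac12+\kappa^{1-N}\le\kappa^{-N}$. Let $P_1$ be its law.

Consider the interaction through phase $j$, and let $E$ be the event that arm $i$ is not pulled in phase $j$. By (3), $P_0(E)\ge3/4$.

Let $Q$ be the environment $P_1$ with the mean of arm $i$ changed to zero in phase $j$ only. The two agree until that arm is pulled in phase $j$, so $P_1(E)=Q(E)$. Since $R\le1$, (F4) and (3) give
$$\mathrm{KL}(P_0,Q)=\sum_{l<j}\frac{n_{il}\kappa^{2(j-l)}}{2R^2}\le\frac12\sum_{l<j}4^{l-j}n_{il}\le\frac18.$$
Thus $P_1(E)\ge3/4-1/4=1/2$. On $E$, every round of phase $j$ costs at least $1/2$ in the alternative. Its expected regret is at least $n/4\ge T/(8N)$. $\square$

### 5.2 Proof of Theorem 4

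We may assume $M(m_S)<T$, since otherwise the bound is trivial. Then $m_S<T$. Let $m^*$ be the least level in $\mathcal L$ with $m^*\ge m_S$, so $m^*<2m_S$. Put
$$\bar M=Rd\sqrt{Tm^*}+dm^*\le2M(m_S),\qquad K=J^2+1=O(\iota^2).$$
Write $m(t)$ for the level in round $t$.

Let $\mathcal G$ be the event that all learners of level at least $m^*$ are accurate and that $|\sum_{r=s}^t\eta_r|\le\zeta$ for all $s\le t$. There are at most $J(J+1)T\le2T^3$ learners, so
$$\mathbb P(\mathcal G^c)\le2T^3e^{-7\iota}+2T^2e^{-9\iota/2}\le1/T.$$

**Step 1: on $\mathcal G$, no test fires at level $m^*$.** At this level the leader and every auditor that may play are accurate. Hence $v_t\ge\mu_t^*$, and the player's index is at least $v_t$. The player's index is also at most $\mu_t+2w_t$. Therefore $v_t-\mu_t\le2\bar w_t$, and the statistic of Test B is at most $-\sum_r\eta_r\le\zeta$.

If an auditor plays, then $\mu_t+2w_t>v_t+\epsilon\ge\mu_t+\epsilon$, so Test A does not fire either. Thus $m(t)\le m^*$ throughout.

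**Step 2: decomposition.** Define the *deficit*
$$g_t=(\mu_t^*-v_t)_+\,\mathbb 1\{m(t)<m^*\}\in[0,2].$$
On $\mathcal G$, Test B does not fire before the last round of an epoch. Hence each epoch satisfies $\sum(v_t-\mu_t)\le2\sum\bar w_t+2\zeta+2$. Summing over at most $J$ epochs gives, on $\mathcal G$,
$$\mathrm{Reg}_T\le\sum_tg_t+2\sum_t\bar w_t\mathbb 1\{m(t)\le m^*\}+J(2\zeta+2).\tag{4}$$

**Step 3: widths.** The leader's proposal and width are determined before $o_t$ is drawn. The leader plays and records with conditional probability $1/K$. Thus the expected contribution of leaders to the width sum in (4) is at most $K$ times that of their records. There are at most $8m^*$ leaders of level at most $m^*$, with at most $T$ records in total. By Lemma 2(b), they contribute $O(K\iota\bar M)$.

An auditor's round with $w_t\le\epsilon/2$ ends an epoch, so there are at most $J$ such rounds. For the other rounds, let $W$ be the number of auditors of type $(k,\epsilon)$ that ever wake. Then
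$$\mathbb EW\le Tq_{k,\epsilon}\le T\epsilon/\gamma\qquad\text{and}\qquad\mathbb EW\le8N.$$
The second bound follows from Lemma 2(a) if $k\le2N$, and from $q_{k,\epsilon}\le N/T$ otherwise. By Lemma 2(c), these auditors contribute at most
$$c_\epsilon\,\mathbb EW\le32dN\iota+128\gamma\iota^2.$$
Summing over the $J^2$ types, the expected width sum in (4) is $O(\iota^4(\bar M+dN))$.

**Step 4: counting deficits.** Fix a level $m<m^*$ and $\epsilon\in\mathcal E$, and let $q=q_{m^*,\epsilon}$. Let $Y$ count the rounds of the level-$m$ epoch with $g_t>\epsilon$ and $o_t=(m^*,\epsilon)$. We claim that
$$\mathbb EY\le1/q+6m^*n_\epsilon.\tag{5}$$
The point is that the waiting time $1/q$ is paid once, rather than once per segment.

If the epoch never starts, then $Y=0$. Otherwise, condition on its starting round $s$, on $\xi_1,\dots,\xi_{s-1}$, and on the entire sequences $(o_t)$ and $(\eta_t)$. The variables $\xi_s,\dots,\xi_T$ remain independent and uniform.

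Let $\tilde v_t$, for $t\ge s$, be the announcements that would be made if the epoch never ended. A leader records exactly the rounds of its segment in this epoch that have $o_t=0$, and it chooses the arm in those rounds itself. Hence the conditioning fixes all the $\tilde v_t$. It therefore fixes the set
$$D=\{t\ge s:\ o_t=(m^*,\epsilon),\ \mu_t^*>\tilde v_t+\epsilon\},$$
and $Y$ is the number of elements of $D$ in the epoch.

Call $t\in D$ *early* if at least $n_\epsilon$ later elements of $D$ lie in its $m^*$-segment. At most $4m^*n_\epsilon$ elements are not early. Let $t_0$ be the first early element with $\xi_{t_0}\le q$, or $\infty$ if there is none. The conditional expected number of early elements up to and including $t_0$ is at most $1/q$.

Suppose $\mathcal G$ holds and $t_0$ lies in the epoch. Auditor $(m^*,\epsilon)$ is then awake from $t_0$ to the end of its segment. While the epoch lasts, it plays at every element of $D$ in this range, because its index is at least $\mu_t^*>v_t+\epsilon$. By Lemma 2(c), it has at most $n_\epsilon$ records of width greater than $\epsilon/2$, and any other record fires Test A. So the epoch contains at most $n_\epsilon$ elements of $D$ after $t_0$.

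Since $Y\le T$ off $\mathcal G$, we obtain $\mathbb EY\le1/q+(4m^*+1)n_\epsilon+1$. This implies (5).

**Step 5: summing deficits.** Both $m(t)$ and $g_t$ are determined before $o_t$ is drawn. Summing (5) over levels therefore gives
$$\mathbb E\,\#\{t:g_t>\epsilon\}\le KJ\big(1/q_{m^*,\epsilon}+6m^*n_\epsilon\big).$$
Let $\epsilon_0=\bar M/T\ge1/T$. Every $g\in[0,2]$ satisfies
$$g\le2\epsilon_0+\sum_{\epsilon\in\mathcal E,\ \epsilon\ge\epsilon_0}2\epsilon\,\mathbb 1\{g>\epsilon\}.$$
For the tolerances in this sum, $\epsilon\ge Rd\sqrt{m^*/T}$, and so
$$\epsilon m^*n_\epsilon\le2m^*c_\epsilon\le256\iota^2\bar M,\qquad\frac{\epsilon}{q_{m^*,\epsilon}}\le1+\gamma+\frac TN\mathbb 1\{m^*>2N\}.$$
Since $m^*>2N$ implies $m_S>N$,
$$\mathbb E\sum_tg_t=O\Big(\iota^6\bar M+\iota^4\frac TN\mathbb 1\{m_S>N\}\Big).$$
Substitute this bound and Step 3 into (4). The event $\mathcal G^c$ adds at most $2$ to the expected regret. $\square$

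## 6 THE UNKNOWN RANGE

Gales et al. give the learner neither the norm nor the range of the mean rewards. We now consider that information model. By rescaling, take $R=1$.

For $B,S\ge1$, let $U_A(B,S)$ be the worst expected regret over instances with mean rewards in $[-B,B]$ and $\|\theta^*\|\le BS$. Let $U^*(B,S)=\inf_AU_A(B,S)$. Dividing rewards by $B$ gives the earlier problem with noise level $1/B$. So, with $\iota=\log(edTB)$, Theorem 1 reads
$$U^*(B,S)=\tilde\Theta\big(\min\{BT,\ d\sqrt{Tm_S}+Bdm_S\}\big).\tag{6}$$

**Theorem 6.** *Let $T\ge d$ and $N=(T/d)^{1/3}$. There is an algorithm $A$, given neither $B$ nor $S$, with*
$$U_A(B,S)=\tilde O(N)\,U^*(B,S)\qquad\text{for all }B,S\ge1.$$
*Conversely, every algorithm has $U_A(B,S)=\tilde\Omega(N)\,U^*(B,S)$ for $B=\sqrt T$ and some $S$.*

**Algorithm 2.** Let $\alpha=5\sqrt{\log(edT)}$ and start at level $k=N$. Each epoch starts with $V=e^{-2k}I$ and a ridge estimate $\hat\theta$ with this regularizer and no data. In round $t$:

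1. *Warmup.* If some arm has $\|x\|_{V^{-1}}>1$, pull one such arm and add the observation to $V$ and $\hat\theta$.
2. *Check.* Otherwise, with probability $dN/T$, pull a uniformly random arm of the set $Z_t\subset\mathcal X_t$ given by (F3). If $|y_t-\langle x_t,\hat\theta\rangle|>2\alpha$, double $k$ and start a new epoch.
3. *Exploitation.* In all other cases, call an arm a candidate if $\langle x,\hat\theta\rangle$ is within $6\alpha\sqrt{3d}$ of its maximum over $\mathcal X_t$. Let OFUL choose among the candidates.

A single copy of OFUL serves all exploitation rounds, with norm bound $e^N$, regularizer $e^{-2N}I$ and failure probability $1/T$. The warmup criterion is the one used in OLSOFUL by Gales et al.

### 6.1 Proof of Theorem 6

The lower bound is Corollary 5(ii) at noise level $T^{-1/2}$.

For the upper bound, we may assume $m_S\le T$, since otherwise (6) makes the claim trivial. Let $k^*=m_S+\log B\le\iota m_S$, so $\|\theta^*\|\le e^{k^*}$. Let $\bar k$ be the first of $N,2N,4N,\dots$ that is at least $k^*$. There are $O(\iota)$ levels below $\bar k$.

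**A good event.** Fix a possible starting round for the level-$\bar k$ epoch. Its warmup rounds and arms are then determined by the arm sets. In any other round of the epoch, each $z\in Z_t$ has $\|z\|_{V^{-1}}\le1$. The error $\langle z,\hat\theta-\theta^*\rangle$ is therefore a $1$-sub-Gaussian variable plus a bias of magnitude at most $e^{-\bar k}\|\theta^*\|\le1$.

Take a union bound over starting rounds, rounds $t$ and arms $z\in Z_t$. With probability at least $1-1/T$, all these errors and all $\eta_t$ are at most $\alpha$ in absolute value. On this event the level-$\bar k$ epoch never ends.

**Warmups and checks.** Each warmup doubles $|V|$, so a level-$k$ epoch has $O(d(k+\log T))$ of them. The expected number of checks is at most $dN$. Together they cost $\tilde O(Bd\max\{N,k^*\})$.

**Exploitation.** Call a non-warmup round *bad* if some $z\in Z_t$ has error greater than $3\alpha$ in absolute value. In a round that is not bad, (F3) bounds every arm's error by $3\alpha\sqrt{3d}$. The best arm is then a candidate, and every candidate has regret at most $12\alpha\sqrt{3d}$.

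Suppose $k^*\le N$. On the good event there are no bad rounds, and OFUL's norm bound is valid. Its log-determinant ratio is at most $\Gamma=d\log(1+Te^{2N})=\tilde O(dN)$. By (F1), its confidence radius is $O(\sqrt\Gamma)$, and at most $2\Gamma$ of its pulls have norm above $1$ in its inverse design matrix. Those pulls cost $O(B\Gamma)$. The rest cost $O(\Gamma\sqrt T)$ by Cauchy–Schwarz. The total expected regret is $\tilde O(N(d\sqrt T+Bd))$.

Suppose $k^*>N$. In a bad round, an offending arm is checked with conditional probability at least $N/(3T)$. On the good event, each such check ends an epoch of level below $\bar k$. The expected number of such checks is thus $O(\iota)$, and the expected number of bad rounds is $O(\iota T/N)$. The total expected regret is
$$\tilde O\big(Bdk^*+BT/N+\sqrt d\,T\big).$$
Since $T=dN^3$, we have $BT/N\le NBdk^*$ and $\sqrt d\,T\le Nd\sqrt{Tk^*}$.

In both cases the expected regret is $\tilde O(N(d\sqrt{Tm_S}+Bdm_S))$. It is also at most $2BT$, so (6) completes the proof. $\square$

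## 7 CONCLUSION

When regret is measured on the scale of the mean rewards, an unknown norm can cost a polynomial factor. We determined the full trade-off for a known reward range and the worst-case price for an unknown one. The separation requires superpolynomial norms, and necessarily so, since overestimating $S$ by a polynomial factor costs only logarithms.

We have not optimized the logarithmic factors. Our algorithms use the horizon, and the proof of Theorem 4 uses independent noise in Step 4. Whether the same trade-off is achievable under general martingale noise remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
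- F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- S. Gales, S. Sethuraman, and K.-S. Jun. Norm-agnostic linear bandits. *AISTATS*, 2022. arXiv:2205.01257.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- C. Gentile and F. Orabona. On multilabel classification and ranking with bandit feedback. *JMLR*, 2014.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
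- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. arXiv:1904.00242, 2019.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- F. Orabona and N. Cesa-Bianchi. Better algorithms for selective sampling. *ICML*, 2011.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. arXiv:2102.06593, 2021.

## A Proof of the Lower Bounds in Theorem 1

By monotonicity in $S$, we may assume $m_S\le T$. We encode $N$ independent problems of dimension $p=d-1$ in successive digits of one parameter.

**The encoding.** Let $\mathcal A$ be a finite subset of the unit ball of $\mathbb R^p$, and let $0<\kappa\le1/4$. Before play, draw independent $\vartheta_1,\dots,\vartheta_N\in\mathbb R^p$ of norm at most $1/2$. Put
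$$\phi_j=\sum_{i\le j}\kappa^{i-1}\vartheta_i,\qquad\Lambda=\tfrac{\sqrt{13}}3\kappa^{1-N},\qquad\theta^*=\Lambda(\phi_N,1).$$
Phase $j$ lasts $n$ rounds and offers the arms
$$x_j(a)=\kappa^{1-j}\Lambda^{-1}\big(a,-\langle a,\phi_{j-1}\rangle\big),\qquad a\in\mathcal A.$$
Truncate the phases at round $T$, and offer only the zero arm in any remaining rounds. If $N=1$, use $\theta^*=(\vartheta_1,0)$ and $x_1(a)=(a,0)$ instead.

Since $\|\phi_j\|\le2/3$, all arms lie in the unit ball and $\|\theta^*\|\le(2/\kappa)^{N-1}$. We may therefore take
$$N=1+\lfloor\log S/\log(2/\kappa)\rfloor.$$
The mean rewards are
$$\langle x_j(a),\theta^*\rangle=\langle a,\vartheta_j\rangle+\sum_{i>j}\kappa^{i-j}\langle a,\vartheta_i\rangle,\tag{7}$$
so (1) holds. The arm sets through phase $j$ do not depend on $\vartheta_j$. It suffices to bound the regret averaged over the draw.

**The square-root term.** Take $\kappa=1/4$, so $m_S/4\le N\le T$. Set
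$$n=\lfloor T/N\rfloor,\qquad\Delta=\min\{1/2,\ Rp/(3\sqrt n)\},\qquad\mathcal A=\{\pm p^{-1/2}\}^p,$$
and draw each $\vartheta_j$ uniformly from $\Delta\mathcal A$.

Condition on everything except one coordinate of $\vartheta_j$. Flipping that coordinate changes each mean in phase $i\le j$ by $2\Delta4^{i-j}/p$ in absolute value. The divergence through phase $j$ is thus at most
$$\frac{16}{15}\cdot\frac{2n\Delta^2}{p^2R^2}\le\frac12.$$
By (F4), in each round of phase $j$ the chosen $a$ has the wrong sign in this coordinate with probability at least $1/4$.

In (7), the later digits change each coordinate of $\vartheta_j$ by at most a third of its magnitude. Each wrong sign therefore costs at least $4\Delta/(3p)$, and each round costs at least $\Delta/3$ in expectation. Since $nN\ge T/2$,
$$U^*(S)\ge T\Delta/6\ge c\min\{T,Rd\sqrt{Tm_S}\}.\tag{8}$$

**The additive term.** Take $\kappa=R/(4\sqrt T)$, so $N\ge m_S/(3\iota)$. Set $n=\lceil p/8\rceil$ and $\mathcal A=\{\pm e_1,\dots,\pm e_p\}$, and draw each $\vartheta_j$ uniformly from $\frac12\mathcal A$.

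Fix the $r$-th round of phase $j$ and condition on all $\vartheta_i$ with $i\ne j$. Consider three laws of the interaction up to this round, all with the same arm sets:

- $P_\vartheta$ is the true law when $\vartheta_j=\vartheta$.
- $Q_\vartheta$ replaces $\vartheta$ by zero in the rewards of phase $j$.
- $Q$ replaces $\vartheta$ by zero in all rewards.

Let $E_\vartheta$ be the event that neither of $\pm2\vartheta$ is chosen in the first $r-1$ rounds of the phase, and $2\vartheta$ is not chosen in the $r$-th. The first two environments agree until one of $\pm2\vartheta$ is chosen in phase $j$, so $P_\vartheta(E_\vartheta)=Q_\vartheta(E_\vartheta)$. Also $\mathrm{KL}(Q,Q_\vartheta)\le T\kappa^2/(8R^2)=1/128$. Hence
$$P_\vartheta(E_\vartheta)\ge Q(E_\vartheta)-1/16.$$

Any sequence of choices violates $E_\vartheta$ for at most $2r-1$ of the $2p$ values of $\vartheta$. This is a fraction at most $5/8$, so the average of $P_\vartheta(E_\vartheta)$ is at least $5/16$.

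The later digits change each mean by at most $1/6$. On $E_\vartheta$, the round therefore costs at least $1/2-2/6=1/6$. Summing over rounds,
$$U^*(S)\ge\tfrac5{96}\min\{T,nN\}\ge c\min\{T,dm_S/\iota\}.\tag{9}$$
Together, (8) and (9) give $U^*(S)\ge cM(m_S)/\iota$. $\square$

## B Proof of Corollary 5

**(i)** If $d\ge T$, then $M(m_S)=T$ and the claim follows from Theorem 1. Assume $d<T$, so $d\le M(1)$. Let
$$N_0=\lfloor22U_A(1)/d\rfloor+1,\qquad N=\iota N_0.$$
We compare each term of Theorem 4 with $U_A(S)$. Theorem 1 gives $M(m_S)=\tilde O(U_A(S))$. Next, $dN\le\iota(22U_A(1)+d)=\tilde O(U_A(S))$.

Finally, suppose $m_S>N$. Then $\log S>N_0(\iota-1)\ge N_0\log(2/R)$. If $N_0\le T$, Theorem 3 gives $T/N\le T/N_0\le8U_A(S)$. If $N_0>T$, then $T/N\le1\le M(m_S)$.

**(ii)** Let $P$ denote the expression inside $\tilde\Theta$. For $m\ge1$,
$$\tfrac d2\min\{h,\sigma\sqrt m+m\}\le M(m)\le d(\sigma\sqrt m+m).\tag{10}$$

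*Upper bound.* If $\sigma\ge h$, then $M(1)=T$ and every algorithm has ratio $\tilde O(1)$. Otherwise $M(1)=d\sigma$. Run AUDIT with $N=P\sigma$, so $dN\le PM(m_S)$. By the definition of $P$,
$$h\le(P\sigma)^{5/2}+P^3\sigma^2=PN(\sigma\sqrt N+N).$$
With (10), this gives $T/N\le2PM(m_S)$ whenever $m_S>N$. Theorems 1 and 4 yield $\rho^*=\tilde O(P)$.

*Lower bound.* Let $A$ have ratio $\rho\ge1$. By Theorem 1, $U_A(S)\le\bar\rho M(m_S)$ for all $S$, where $\bar\rho=C\iota\rho\ge1$. Put
$$N=\lfloor22\bar\rho\sigma\rfloor+1\le23\bar\rho\sigma,$$
so that $U_A(1)<dN/22$.

If $N>T$, then $23\bar\rho\ge T/\sigma\ge h^{2/5}/\sigma$, and we are done. Otherwise apply Theorem 3 with $S=(2/R)^N$, for which $m_S\le\iota N$. By (10),
$$\frac h{8N}\le\bar\rho\,\iota\,(\sigma\sqrt N+N),\qquad\text{so}\qquad h\le C\iota\big((\bar\rho\sigma)^{5/2}+\bar\rho^3\sigma^2\big).$$
At least one of the two terms in parentheses is $\tilde\Omega(h)$. Together with $\rho\ge1$, this gives $\rho=\tilde\Omega(P)$. $\square$
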